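# The Chvátal Rank of Vitality Inequalities for Binary Interdiction Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vitality inequality for a binary interdiction game is assembled from $k$ covering inequalities on disjoint sets of variables, called its parts. This paper asks how many rounds of Chvátal–Gomory cuts the assembly costs. We prove that if $k$ and the Chvátal ranks of the parts are bounded by constants, then a vitality inequality on $n$ variables has rank $O(\log\log n)$. The same bound holds for the set-covering relaxation of a product of boundedly many clutters of bounded rank. The bound is attained with two parts of rank one. For clique interdiction on the join of two odd holes with vertex cover numbers $p<q$, we determine the rank, up to absolute constant factors, from the continued fraction of $p/q$. When every part is a single Chvátal–Gomory cut, we also give a bound that depends on $k$ essentially as $2^k$, and we show that the base 2 cannot be lowered.

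**Keywords:** Interdiction, Set Covering, Chvátal Rank, Clutters, Diophantine Approximation.

## 1 Introduction and Motivation

In a binary interdiction game over a ground set $\Delta$, a leader removes elements so that a follower can use none of the *critical structures* in a family $\hat\Omega$ of nonempty subsets of $\Delta$. We assume that every subset of $\Delta$ is an available strategy. Wei and Walteros [16] model the leader's problem by a set-covering formulation, denoted MCS, whose linear relaxation is

$$\{x\in[0,1]^\Delta \mid x(T)\ge 1 \text{ for every minimal } T\in\hat\Omega\},$$

where $x(T)=\sum_{a\in T}x_a$. They strengthen it with the following inequalities.

**Definition 1** (Vitality Inequality [16])**.** Let $S\subseteq\Delta$ contain a critical structure. A *vital component* of $S$ is a subset of $S$ that meets every critical structure contained in $S$. Partition the minimal vital components into as many nonempty classes $\mathcal V_1,\dots,\mathcal V_k$ as possible so that the sets $E_i=\bigcup\mathcal V_i$ are pairwise disjoint. Let $\gamma_i$ be the least size of a member of $\mathcal V_i$. The *vitality inequality* of $S$ is

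$$\sum_{i=1}^k \frac{x(E_i)}{\gamma_i}\ge 1. \tag{1}$$

We call the inequalities $x(E_i)\ge\gamma_i$ its *parts*. We write $n=\sum_i|E_i|$ and $L=\operatorname{lcm}(\gamma_1,\dots,\gamma_k)$.

Each part is valid for a smaller game played on $E_i$. Inequality (1) is valid because the leader must win at least one of these games. This disjunctive argument is immediate, but it is not clear that rounding can imitate it.

**Definition 2** (Chvátal Rank [3])**.** A *cut* of a rational polyhedron $R$ is an inequality $c^\top x\ge\beta$ with integer data such that $c^\top x>\beta-1$ on $R$. The *closure* $R'$ is the set of points that satisfy all cuts. Put $R^{(0)}=R$ and $R^{(t+1)}=(R^{(t)})'$. The *rank* of an inequality is the least $t$ for which it holds on $R^{(t)}$. The rank of $R$ is the least $t$ for which $R^{(t)}$ is the integer hull of $R$.

We ask the following question. *If every part has small rank in its own game, how large can the rank of the vitality inequality be?* One might expect a bound in terms of $k$ and the ranks of the parts. No such bound exists, but it fails only by a doubly logarithmic factor. Our contributions are as follows, with logarithms in base 2.

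1. For fixed $k$ and $d$, a vitality inequality with $k$ parts of rank at most $d$ has rank $O(\log\log n)$. More generally, this holds for any inequality assembled in the same way from $k$ inequalities of rank at most $d$ (Theorem 3). The order is best possible for every fixed $k\ge2$ and $d\ge1$ (Corollary 2).

2. If every part is a single cut of its own relaxation, the rank is at most an explicit arithmetic function $\rho(\gamma_1,\dots,\gamma_k)$. Clique interdiction on a join of odd holes attains this bound within a factor $4+\lceil\log k\rceil$ for all $\gamma_i\ge3$ (Theorem 1).

3. For two parts, we evaluate $\rho$ up to constant factors through a continued fraction (Theorem 2). For $k\ge2$ and $L\ge4$, we show that $\rho=O(2^k\log k\,\log\log L)$. The base 2 cannot be lowered in the resulting bound on the rank (Proposition 2 and Example 3).

Section 2 reviews related work. Section 3 restates the question in terms of clutters and develops two arithmetic tools. Section 4 proves the rank bounds, and Section 5 concludes.

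## 2 Background and Previous Work

### 2.1 General Rank Bounds

Eisenbrand and Schulz [8] proved that polytopes in $[0,1]^n$ have rank $O(n^2\log n)$. Rothvoß and Sanità [13] obtained a quadratic lower bound from vectors with no good simultaneous Diophantine approximations, and they suggested that Dirichlet's theorem could improve the upper bound. Del Pia [6] recently proved the matching bound $O(n^2)$. Benchetrit, Fiorini, Huynh, and Weltge [1] gave an upper bound that is linear in two parameters, the notch and the gap, the second of which measures the size of the facet coefficients.

These results give only polynomial bounds for (1), even with two parts of rank one. In the other direction, coefficients grow by a factor of at most $n$ per round [1, Lemma 5]. Since $L\le n^k$, this gives only a constant lower bound when $k$ is fixed.

### 2.2 Composed Inequalities

Assembling normalized facets across a join of graphs is classical for stable set polytopes [4]. Bogart, Raymond, and Thomas [2] use joins of odd cycles in their study of a different parameter, the small Chvátal rank. Holm, Torres, and Wagler [10] bound the Chvátal rank for several graph classes whose stable set polytopes have $0/1$ facets. We know of no earlier result that determines the cost of the assembly itself.

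Several of our techniques have precedents. The lower bound follows a ray through successive closures, as in [5, 13], and the link with simultaneous approximation comes from [13]. Lemma 3 is in the spirit of the doubling derivation of clique inequalities [9]. The induction in Lemma 5 adapts the proof of [1, Theorem 1].

## 3 Mathematical Formulations

### 3.1 Products of Clutters

A *clutter* is here a nonempty family of nonempty sets, none of which contains another. Its *blocker* is the clutter of minimal sets that meet all its members. The blocker of the blocker is the original clutter [7]. For a clutter $\mathcal C$ on $E$, let

$$Q(\mathcal C)=\{x\in\mathbb R^E_+\mid x(T)\ge1,\ \forall T\in\mathcal C\}.$$

The *product* of clutters on disjoint ground sets is

$$\mathcal C_1\otimes\dots\otimes\mathcal C_k=\{T_1\cup\dots\cup T_k\mid T_i\in\mathcal C_i\}.$$

The closure of a rational polyhedron is described by finitely many cuts [14, Chapter 23]. All closures of $Q(\mathcal C)$ are closed upward, so their cuts have nonnegative coefficients.

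**Proposition 1.** *In Definition 1, let $\mathcal C_i$ be the blocker of $\mathcal V_i$. The minimal critical structures contained in $S$ form the clutter $\mathcal C=\mathcal C_1\otimes\dots\otimes\mathcal C_k$. Inequality (1) has the same rank for the MCS relaxation as for $Q(\mathcal C)$.*

*Proof.* The minimal critical structures in $S$ form the blocker of $\mathcal V_1\cup\dots\cup\mathcal V_k$. Since the $E_i$ are disjoint, this blocker is the stated product.

We first remove the upper bounds. Let $R\subseteq\mathbb R_+^\Delta$ be a rational polyhedron that is closed upward and under the truncation $x\mapsto\min(x,\mathbf 1)$. If $c^\top x\ge\beta$ is a cut of $R$ and $J\subseteq\Delta$, then $\sum_{a\notin J}c_ax_a\ge\beta-c(J)$ is also a cut, because resetting the coordinates in $J$ to 1 preserves membership in $R$. Hence $R'$ is closed under truncation.

For an integer vector $c$ with positive and negative parts $c^+$ and $c^-$, the minimum of $c^\top x$ over $R\cap[0,1]^\Delta$ equals $\min_R (c^+)^\top x-c^-(\Delta)$. Hence $(R\cap[0,1]^\Delta)'=R'\cap[0,1]^\Delta$. By induction, the upper bounds do not affect the rank of an inequality with nonnegative coefficients.

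Finally, for an upward closed $R$, projection onto $E=\bigcup_iE_i$ commutes with closure. Indeed, the cuts of the projection are the cuts of $R$ supported on $E$. Any finite set of other cuts is satisfied by making the coordinates outside $E$ large. The MCS relaxation without upper bounds projects onto $Q(\mathcal C)$, which completes the proof. □

From now on, $Q=Q(\mathcal C)$ and $Q_i=Q(\mathcal C_i)$. The rank of the $i$th part is measured with respect to $Q_i$. We call the part *rounding* if it is a cut of $Q_i$, that is, if $x(E_i)>\gamma_i-1$ on $Q_i$.

**Example 1** (Clique Interdiction on a Join of Odd Holes)**.** Given integers $\gamma_i\ge3$, take disjoint cycles on vertex sets $E_i$ of sizes $n_i=2\gamma_i-1$, and add all edges between different cycles. The leader must delete vertices so that no clique of size $2k$ remains. This is an instance of the problem in [12].

The critical cliques consist of one edge from each cycle. The minimal vital components of the whole vertex set are therefore the minimal vertex covers of the individual cycles. Two covers of the same cycle intersect, so the parts are the odd cycle inequalities $x(E_i)\ge\gamma_i$. They are rounding, since $x(E_i)\ge n_i/2$ on $Q_i$.

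For adjacent vertices $a,a'$ of a cycle, some two minimum covers differ only by exchanging $a$ and $a'$. Thus the minimum covers of the $i$th cycle span $\mathbb R^{E_i}$, and (1) defines a facet. ■

### 3.2 Two Arithmetic Lemmas

To combine inequalities from different parts, we need a common right-hand side that is only slightly larger than a multiple of each individual one. The remainders must be nonnegative, so Dirichlet's theorem does not apply directly.

**Definition 3** (Good Integer)**.** A *system* is a finite collection of strictly decreasing lists of integers greater than 1. Given a positive integer $b$ and a list, reduce $b$ modulo the first entry, reduce the result modulo the second entry, and so on. This assigns a *remainder* to every entry. We call $b$ *$\delta$-good* if the remainder at every entry $g$ of the system is at most $\delta g$.

**Lemma 1.** *Consider a system with at most $K$ entries, where $K\ge1$. Let $0<\delta\le1/2$, let $X$ be a positive integer, and put*

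$$z(K,\delta)=3+2^{K+1}\log\lceil 2K^2/\delta\rceil.$$

*For all but at most $z(K,\delta)$ integers $j\ge0$, the interval $[2^{j-3}X,2^jX]$ contains a $\delta$-good integer.*

*Proof.* We may assume that there are exactly $K$ entries, numbered $g_1\le\dots\le g_K$. Put $N=\lceil2K^2/\delta\rceil$ and $N_l=N^{2^{l-1}}$, so that $N_l=N\cdot N_1\cdots N_{l-1}$.

Let $\lambda_l\in\mathbb Z^K$ equal $g_l$ in coordinate $l$ and in the coordinates of the later entries of the same list, and zero elsewhere. The vectors $\lambda_1,\dots,\lambda_l$ form a triangular basis of a lattice $\Lambda_l\subseteq\mathbb Z^l$ with fundamental domain $\prod_{i\le l}[0,g_i)$. For $l=K$, the representative of $b\mathbf 1$ in this domain is the vector of remainders of $b$.

Call an integer $b$ *$l$-small* if $b\mathbf 1\equiv y\pmod{\Lambda_l}$ for some $y\in\mathbb Z^l$ with $|y_i|<g_i/N_i$ for all $i\le l$. Dividing the domain into equal boxes shows the following.

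$(*)$ Among any more than $N_1\cdots N_l$ integers, some two have an $l$-small difference.

We claim that if $b>0$ is $K$-small, then $[b,2b]$ contains a $\delta$-good integer. We process $l=K,\dots,1$, changing $b$ and $y$ while keeping $b\mathbf 1\equiv y\pmod{\Lambda_K}$. If $y_l\ge0$ at stage $l$, we do nothing. Otherwise, $(*)$ gives an $(l-1)$-small positive multiple $w$ of $|y_l|$ with $w\le|y_l|N_1\cdots N_{l-1}$, and we add $w$ to $b$. This increases $y_i$ by $w$ for $i\ge l$. After a reduction modulo $\Lambda_{l-1}$, it changes $y_i$ by less than $g_i/N_i$ for $i<l$.

At the start of stage $l$ we therefore have $|y_l|\le Kg_l/N_l$, so $w\le Kg_l/N$. From the end of that stage onward,

$$0\le y_l\le K(K+1)g_l/N\le\delta g_l.$$

Hence the final integer is $\delta$-good.

To bound its size, suppose $y_l<0$ at stage $l$. The earlier entries of the same list have already been processed, so their coordinates are the true remainders. The remainder at $g_l$ is then $g_l+y_l\ge g_l/2$, and so the current $b$ is at least $g_l/2$. Each stage thus multiplies $b$ by at most $1+2K/N$. Since $(1+2K/N)^K\le e^\delta<2$, the claim follows.

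Now let $J$ be a finite set of integers $j\ge3$ of equal parity for which $[2^{j-3}X,2^{j-1}X]$ contains no $K$-small integer. Consider the subset sums of the numbers $2^{j-2}X$, $j\in J$. If $j$ is the largest index at which two subsets differ, their sums differ by between $2/3$ and $4/3$ times $2^{j-2}X$. This difference is not $K$-small. By $(*)$, we have $2^{|J|}\le N^{2^K}$. Counting both parities and the indices $0,1,2$ proves the lemma. □

**Corollary 1.** *In the setting of Lemma 1, let $\eta(K,\delta)=\delta\,2^{-z(K,\delta)-4}$. If $\eta m\ge1$, then $[\eta m,\delta m]$ contains a $\delta$-good integer.*

*Proof.* Take $X=\lceil\eta m\rceil\le2\eta m$ and a nonexceptional $j$ with $3\le j\le z+3$. □

The next lemma converts such counts into numbers of rounds.

**Lemma 2.** *Let $Z_1,Z_2,\dots$ be sets of nonnegative integers with $|Z_h|\le\omega2^h$. A token starts at 0. From position $j$, it may move to $j+1$, or to $j'+2^h$ for any $h\ge1$ and any integer $j'\in[0,j]\setminus Z_h$. For $N\ge1$, it can reach or pass $N$ within $1+(1+4\omega)(1+\log N)$ moves.*

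*Proof.* Make a final move whenever one is available, and otherwise make a longest move. Each nonfinal move has length in $[2^{h-1},2^h)$ for some $1\le h\le1+\log N$. If such a move starts at $j$, then every nonnegative integer in $(j-2^{h-1},j]$ belongs to $Z_{h+1}$, since otherwise a longer move would exist. For fixed $h$ these intervals are disjoint, and all except possibly the first contain $2^{h-1}$ nonnegative integers. Hence there are at most $1+4\omega$ of them. □

## 4 Polyhedral Analysis

We begin with rounding parts, for which the bounds are explicit. We then treat parts of any bounded rank.

### 4.1 Rounding Parts

**Definition 4** (Arithmetic Rank)**.** Let $\theta(b)=\max_i\{b/\gamma_i\}$, where braces denote the fractional part. For an integer $1\le B<L$, put

$$F(B)=\max_{1\le b\le B}\ b\,\lceil1/\theta(b)\rceil,$$

and put $F(B)=\infty$ for $B\ge L$. The *arithmetic rank* $\rho=\rho(\gamma_1,\dots,\gamma_k)$ is the least $t$ for which the iterate $F^t(1)$ is at least $L$.

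The function $F$ is nondecreasing and $F(B)\ge2B$. In particular, $\rho\le\lceil\log L\rceil$.

Let $f_i(x)=\min_{T\in\mathcal C_i}x(T)$, so that $\sum_if_i\ge1$ on $Q$. An integer vector $u$ is *admissible* for an integer $b\ge0$ if $0\le u_i\le b/\gamma_i$ for all $i$. Define

$$\Phi_{b,u}(x)=\sum_{i=1}^k\big(u_i\,x(E_i)+(b-u_i\gamma_i)f_i(x)\big).$$

We say that $b$ is *settled* on a set if $\Phi_{b,u}\ge b$ there for every admissible $u$. This condition is a finite family of linear inequalities with integer data. The integers 0 and 1 are settled on $Q$, and (1) holds wherever $L$ is settled.

**Lemma 3.** *Suppose all parts are rounding, and let $b,m$ be positive integers with $m\theta(b)<1$. If all integers from 0 to $b$ are settled on $Q^{(t)}$, then all integers from 0 to $(m+1)b+1$ are settled on $Q^{(t+1)}$.*

*Proof.* By homogeneity, there is $\varepsilon\in(0,1]$ such that $x(E_i)\ge(\gamma_i-1+\varepsilon)f_i(x)$ for all $i$ and all $x\ge0$. Let $u$ be admissible for $b'$, where $1\le b'\le(m+1)b+1$, and put $u_i'=\max(u_i-1,0)$. On $Q$ we have

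$$\Phi_{b',u}\ge\Phi_{b'-1,u'}+\varepsilon\sum_if_i\ge\Phi_{b'-1,u'}+\varepsilon. \tag{2}$$

Write $b'-1=m'b+b''$ with $0\le m'\le m$ and $0\le b''\le b$. Since $m'(b\bmod\gamma_i)+(b''\bmod\gamma_i)+1\le2\gamma_i-1$, we obtain

$$u_i'\le m'\lfloor b/\gamma_i\rfloor+\lfloor b''/\gamma_i\rfloor.$$

Thus $u'$ is a sum of $m'$ vectors admissible for $b$ and one admissible for $b''$. As $\Phi$ is additive in $(b,u)$, we have $\Phi_{b'-1,u'}\ge b'-1$ on $Q^{(t)}$. By (2), each linear inequality in $\Phi_{b',u}\ge b'$ is a cut of $Q^{(t)}$. □

**Theorem 1.** *If all parts are rounding, then (1) has rank at most $\rho$. In Example 1, its rank is at least*

$$\min\{t\mid B_t\ge L\}\ \ge\ \frac{\rho}{4+\lceil\log k\rceil},\qquad\text{where } B_0=1,\ B_{t+1}=8kF(B_t).$$

*Proof.* Lemma 3 with $m=\lceil1/\theta(b)\rceil-1$ shows by induction that all integers up to $F^t(1)$ are settled on $Q^{(t)}$, for $t\le\rho$. This proves the upper bound.

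For the lower bound, let $y^i$ equal $\gamma_i/n_i$ on $E_i$ and zero elsewhere. This point is the average of the minimum vertex covers of the $i$th cycle, so it lies in the integer hull of $Q$. The point $y=\frac1k\sum_iy^i$ satisfies (1) with equality.

Let $c^\top x\ge b$ have integer data, with $b\ge1$, and be valid for the integer hull. Evaluating at $y^i$ gives $c(E_i)\ge bn_i/\gamma_i=2b-b/\gamma_i$. By integrality, $c(E_i)\ge bn_i/\gamma_i+\{b/\gamma_i\}$. Since $\gamma_i/n_i>1/2$, it follows that

$$c^\top y-b\ge\frac{\theta(b)}{2k}. \tag{3}$$

We show by induction that if $B_t<L$, then $x^t=y/(1+4/B_{t+1})$ belongs to $Q^{(t)}$. Let $c^\top x\ge b$ be a covering constraint if $t=0$, or a cut of $Q^{(t-1)}$ with $b\ge1$ if $t\ge1$. We need $(c^\top y-b)/b\ge4/B_{t+1}$.

If $b\le B_t$, then (3) bounds this ratio below by $1/(2kF(B_t))=4/B_{t+1}$. This case includes $t=0$. If $b>B_t$, put $\varepsilon=4/B_t\le1$. From $c^\top x^{t-1}>b-1$ we get

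$$\frac{c^\top y-b}{b}>\varepsilon-\frac{1+\varepsilon}{b}\ge\frac2{B_t}\ge\frac4{B_{t+1}}.$$

This completes the induction. Since $x^t$ violates (1), the rank exceeds $t$ whenever $B_t<L$.

Finally, let $s=4+\lceil\log k\rceil$. Then $F^s(B)\ge2^{s-1}F(B)\ge8kF(B)$, so $B_t\le F^{st}(1)$. Hence $B_t\ge L$ implies $\rho\le st$. □

**Proposition 2.** *For $k\ge2$ and $L\ge4$, we have $\rho=O(2^k\log k\,\log\log L)$, with an absolute implied constant.*

*Proof.* Apply Lemma 1 to the one-entry lists $(\gamma_i)$ with $\gamma_i\ge2$, taking $X=1$ and $\delta=2^{-2^h-3}$. The set $Z_h$ of exceptional indices has size $O(2^k\log k)\cdot2^h$. Suppose $B\ge2^j$. Then $F(B)\ge2^{j+1}$, and $F(B)\ge2^{j'+2^h}$ for every integer $j'\in[0,j]\setminus Z_h$. Lemma 2 with $N=\lceil\log L\rceil$ gives the bound. □

### 4.2 Two Parts and Continued Fractions

Let $2\le p<q$. Let $l_j/h_j$, for $0\le j\le m$, be the convergents of $p/q$, using the expansion whose last partial quotient is at least 2. Thus $h_0=1$, $h_1=\lfloor q/p\rfloor$, and $ph_m=\operatorname{lcm}(p,q)$.

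We use the following standard facts [11]. For $j<m$, the number $h_jp-l_jq$ has sign $(-1)^j$. Its absolute value decreases with $j$ and lies between $q/(2h_{j+1})$ and $q/h_{j+1}$. Moreover, $|hp-lq|\ge|h_jp-l_jq|$ for all integers $l$ and $1\le h<h_{j+1}$.

Define the *scale* of $h\ge1$ to be $\lfloor\log\log 2h\rfloor$. The scale of $2h^2$ is exactly one more than that of $h$.

**Theorem 2.** *Let $2\le p<q$, and let $\kappa$ be the number of distinct scales among $h_0,\dots,h_m$. Then $\kappa/2\le\rho(p,q)\le8\kappa$. In particular, for $p\ge3$, the vitality inequality of Example 1 with $(\gamma_1,\gamma_2)=(p,q)$ has rank between $\kappa/10$ and $8\kappa$.*

*Proof.* We first show that

$$B<ph_j\quad\text{implies}\quad F(B)<2ph_j^2. \tag{4}$$

If $b<p$, then $\theta(b)=b/p$ and $b\lceil1/\theta(b)\rceil<2p$. If $p\le b<ph_j$, put $h=\lfloor b/p\rfloor$ and $l=\lfloor b/q\rfloor$. Then $q\theta(b)\ge|hp-lq|\ge q/(2h_j)$, which proves (4).

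Let $h^{(1)}<\dots<h^{(\kappa)}$ be the least denominators of the scales that occur. By (4) and induction, $F^t(1)<ph^{(2t+1)}\le L$ whenever $2t+1\le\kappa$. Hence $\rho\ge\kappa/2$.

For the upper bound, suppose an iterate is at least $ph_j$, where $j<m$.

- If $j$ is even, then $\theta(ph_j)\le1/h_{j+1}$. The next iterate is at least $ph_jh_{j+1}$.
- If $j$ is odd, put $b=l_jq$. Then $0<b-ph_j\le q-ph_1<p$. Thus $b<2ph_j$ and $\theta(b)\le q/(ph_{j+1})\le2h_j/h_{j+1}$. The next three iterates are at least $2ph_j$, $ph_{j+1}/2$, and $ph_{j+1}$, respectively.

In both cases, three iterations reach $ph_{j+1}$, and five reach $\min(L,2ph_j^2)$. The number $2h_j^2$ exceeds every denominator with the same scale as $h_j$. Hence five iterations from $ph^{(i)}$ reach $p$ times the last denominator of that scale. If $i<\kappa$, three more reach $ph^{(i+1)}$. Since $F(1)=p$, we get $\rho\le8\kappa$. The last statement follows from Theorem 1. □

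**Example 2** (Two Odd Holes)**.** Let $3\le p<q$ be consecutive Fibonacci numbers. The denominators satisfy $h_{j+1}\le2h_j^2$, so no scale is skipped and $\kappa=1+\lfloor\log\log2q\rfloor$. The vitality inequality has rank $\Theta(\log\log n)$, although both parts have rank one and every covering constraint has four variables.

In contrast, let $q=p+1$. Lemma 3, applied with $m=p-1$ first to $b=1$ and then to $b=q$, gives rank at most 2. ■

**Example 3** (Sylvester Holes)**.** In Example 1, take $\gamma_1=3$ and $\gamma_{i+1}=2\gamma_1\cdots\gamma_i+1$, which gives $3,7,43,\dots$. These numbers are pairwise coprime. Induction shows that $\log L=\Theta(2^k)$ and

$$\sum_{i=1}^k\frac1{\gamma_i}=\frac12-\frac1{2L}.$$

Hence $2\sum_i\{b/\gamma_i\}\equiv-b/L\pmod1$, and so $\theta(b)\ge1/(4k)$ for $1\le b\le L/2$. In Theorem 1 we then have $B_{t+1}\le32k^2B_t$ while $B_t\le L/2$. For $k\ge2$, the rank is therefore at least

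$$\frac{\log(L/2)}{\log(32k^2)}=\Omega\!\left(\frac{2^k}{\log k}\right).$$

Since $\log\log L=k+O(1)$, the base 2 in Proposition 2 cannot be lowered, either as a bound on $\rho$ or as a bound on the rank. ■

### 4.3 Parts of Bounded Rank

**Theorem 3.** *For all $k\ge2$ and $d\ge1$, there is a constant $C(k,d)$ with the following property. Let $\mathcal C_1,\dots,\mathcal C_k$ be clutters on disjoint sets with $n\ge4$ elements in total. If $a_i^\top x\ge1$ holds on $Q_i^{(d)}$ for each $i$, then $\sum_ia_i^\top x\ge1$ has rank at most $C(k,d)\log\log n$ for $Q$.*

In Section 4.1, remainders were filled with covering constraints. We now fill them with intermediate cuts from the derivations of the parts, chosen at random. We set up an induction, prove three lemmas, and then prove the theorem.

**Levels.** Give the covering constraints of $Q_i$ *level* 0. Obtain a description of $Q_i^{(t)}$ from that of $Q_i^{(t-1)}$ by adding finitely many cuts that are not yet valid, and give them level $t$. Each new cut can be derived from at most $n$ earlier inequalities with multipliers in $[0,1)$, as in the proof of [1, Lemma 5]. We may thus assume that all right-hand sides up to level $d$ are at most $n^d$.

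Write such an inequality $\nu$ as $c_\nu^\top x\ge\beta_\nu$, and put $\ell_\nu(x)=c_\nu^\top x/\beta_\nu$. If an inequality with nonnegative coefficients and positive right-hand side holds for the $0/1$ points of $Q_i$, then its support contains a member of $\mathcal C_i$. Consequently, cuts of positive level have $\beta_\nu\ge2$.

For each $\nu$ of positive level, linear programming duality gives a random *successor* $\nu'$ of smaller level and a number $\beta^*\in(\beta_\nu-1,\beta_\nu]$ such that

$$\mathbb E\,\ell_{\nu'}(x)\le\frac{\beta_\nu}{\beta^*}\,\ell_\nu(x)\qquad\text{for all }x\ge0. \tag{5}$$

**The induction.** A *selection* chooses one cut $\nu_i$ of level at most $d$ in each part. Its inequality is $\sum_i\ell_{\nu_i}(x)\ge1$. By Farkas' lemma, $a_i^\top x$ dominates a convex combination of the functions $\ell_\nu$ on the nonnegative orthant. It therefore suffices to derive all selections. We induct on the sum of their levels, which is at most $kd$. Selections with sum zero are constraints of $Q$.

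We say that a statement holds *at time $t$* if it holds on $Q^{(t)}$. Suppose all selections with a smaller sum hold at time $t_0$. From now on, all times are at least $t_0$ and all points lie in $Q^{(t_0)}$.

Fix a selection with the current, positive sum, and call its cuts the *top* cuts. Order the parts so that their right-hand sides satisfy $\beta_1\ge\dots\ge\beta_k$. Then $\beta_1\ge2$. A cut of part $i$ is *lower* if its level is less than that of $\nu_i$. For a cut $\nu$ of part $i$, define

$$v(x)=1-\sum_{j=1}^k\ell_{\nu_j}(x),\qquad \sigma_\nu(x)=\ell_\nu(x)-\ell_{\nu_i}(x).$$

A point with $v(x)>0$ is a *violator*. Replacing a top cut by a lower one gives a selection that already holds. Hence

$$\sigma_\nu\ge v\quad\text{for every lower cut }\nu. \tag{6}$$

Replacing $\nu_1$ by its successor and applying (5) also gives $v<1/\beta_1$ at time $t_0$.

**Packages.** A *package of size $b$* assigns nonnegative multiplicities $u_\nu$ to top and lower cuts so that the *weights* $w_\nu=u_\nu\beta_\nu$ sum to $b$ in every part. The multiplicities are integers unless we call the package fractional. Its *slack* is

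$$s(x)=\sum_\nu u_\nu c_\nu^\top x-b=e(x)-b\,v(x),\qquad\text{where } e(x)=\sum_\nu w_\nu\sigma_\nu(x). \tag{7}$$

The package *holds* where $s\ge0$. The function $s/b$ is a convex combination of slacks of selections. This gives two facts, also for fractional packages:

- **(P1)** $s\ge-b\max(v,0)$.
- **(P2)** $s\ge0$ if some top cut has weight zero.

By (P1), if $v<1/b$ at time $t$, then every package of size at most $b$ holds at time $t+1$.

**Chains.** In each part, start at the top cut and take random successors until level 0 is reached. Let $\pi$ denote the resulting $k$ chains. For a lower cut $\nu$ in $\pi$, let $m_\nu$ be the least right-hand side among the cuts that precede it in its chain. Put

$$\tau_\pi(x)=\sum_{\nu\text{ lower in }\pi}m_\nu\sigma_\nu(x).$$

The *greedy package* of size $b$ goes down each chain and takes as many copies of each cut as fit. The last cut has right-hand side 1, so the weights in each part sum to $b$.

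In each chain, list the right-hand sides that exceed 1 and are smaller than all preceding ones. These lists form the *system of $\pi$*, which has at most $kd$ entries. The greedy weight of a lower cut $\nu$ is at most the remainder of $b$ at the entry $m_\nu$. Hence, at violators, a greedy package satisfies

$$e\le\tau_\pi,\qquad\text{and}\qquad e\le\delta\tau_\pi\ \text{ if $b$ is $\delta$-good}. \tag{8}$$

**Lemma 4.** *Let $H=k2^{d+2}$. Every violator $x$ satisfies $\tau_\pi(x)\ge0$ and $\mathbb E\,\tau_\pi(x)\le H$.*

*Proof.* Nonnegativity follows from (6). Condition on a chain up to a cut $\nu$ of positive level, and let $\nu'$ be its successor. At a violator $\ell_{\nu_i}<1$, so (5) gives

$$\mathbb E\,\sigma_{\nu'}\le\sigma_\nu+\frac{1+\sigma_\nu}{\beta_\nu-1}\le2\sigma_\nu+\frac2{\beta_\nu}.$$

We have $m_{\nu'}\le\beta_\nu$, and also $m_{\nu'}\le m_\nu$ if $\nu$ is lower. Therefore $\mathbb E[m_{\nu'}\sigma_{\nu'}]\le2m_\nu\sigma_\nu+2$, where the first term is read as zero for a top cut. The $j$th lower cut of a chain thus contributes at most $2^{j+1}-2$ in expectation, counting zero if the chain has ended. Summing over $j\le d$ and over the parts proves the lemma. □

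The next lemma handles remainders of bounded size.

**Lemma 5.** *Let $b,D$ be positive integers, and suppose $v<1/b$ at time $t$. In each part $i$, let $y_i$ be a nonnegative integer combination of the vectors $c_\nu$ of top and lower cuts, with total weight $b-g_i$. Assume that $g_i\ge0$, and that $g_i=0$ if $\nu_i$ has level 0. Let $z_i\in\mathbb Z_+^{E_i}$ satisfy $z_i^\top x\ge Dg_i$ on the $0/1$ points of $Q_i$. Then*

$$\sum_i(Dy_i+z_i)^\top x\ge Db$$

*holds at time $t+1+D\sum_ig_i$.*

*Proof.* Put $y=\sum_iy_i$ and $g=\sum_ig_i$. We prove a stronger statement. Suppose that $0\le j_i\le Dg_i$ are integers, and that $z_i\in\mathbb Z_+^{E_i}$ satisfies $z_i^\top x\ge j_i$ on the $0/1$ points of $Q_i$. Then

$$Dy^\top x+\sum_iz_i^\top x\ge D(b-g)+\sum_ij_i \tag{9}$$

holds at time $t+1+\sum_ij_i$. We use induction on $\sum_ij_i$.

If the sum is zero, it suffices to derive $y^\top x\ge b-g$, and we may assume $b-g>0$. Scaling each $y_i$ down gives a fractional package of size $b-g$. By (P1), $y^\top x>b-g-1$ at time $t$, so one round suffices.

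Otherwise let $I=\{i\mid j_i\ge1\}$, and take a point $x$ at time $t+\sum_ij_i$. Suppose first that $x_a>0$ for some $a$ in the support of some $z_i$ with $i\in I$. Decrease $j_i$ and the coefficient of $x_a$ in $z_i$ by one, and apply the induction hypothesis. It shows that the left side of (9) is at least its right side minus $1-x_a$.

In the remaining case, $x$ vanishes on the support of $z_i$ for every $i\in I$. That support contains a member $T_i\in\mathcal C_i$, whose covering constraint is a lower cut because $g_i>0$. Let $b'=b-\sum_{i\notin I}g_i$. If $b'>0$, form a fractional package of size $b'$ from the constraints of $T_i$ for $i\in I$ and from scaled-down $y_i$ for $i\notin I$. By (P2), $y^\top x\ge b'$, which is also true if $b'\le0$. Hence

$$Dy^\top x\ge D(b-g)+D\sum_{i\in I}g_i,$$

and (9) holds at $x$.

In both cases (9) is violated by less than 1, so it is a cut. □

**Lemma 6.** *There is a constant $C_0(k,d)$ such that, if $b$ is a positive multiple of $\beta_1$ and $v<1/b$ at time $t$, then $v<1/(2b)$ at time $t+C_0$.*

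*Proof.* Define the constants

$$\delta=\frac1{8H(kd+1)},\qquad \eta=\eta(kd,\delta),\qquad D=\lfloor\eta^{-d}\rfloor!,\qquad M=\lceil2\eta^{-d-1}+k/\eta\rceil.$$

Fix $\pi$. Call a lower cut $\nu$ in $\pi$ *fine* if $\beta_\nu\le\eta m_\nu$.

*Step 1: a package that uses only top and fine cuts.* A lower cut that is not fine leaves the running minimum of the right-hand sides at no less than $\eta$ times its previous value. This has two consequences. First, if $\nu$ is fine and $\mu$ is the preceding top or fine cut, then $\beta_\mu\le\eta^{-d}m_\nu$. Second, since chains end with right-hand side 1, the last top or fine cut $\mu_i$ of chain $i$ has $\beta_{\mu_i}\le\eta^{-d}$.

Fill the size $b$ greedily using only top and fine cuts. This leaves a remainder $g_i<\beta_{\mu_i}$ in part $i$. Multiply all multiplicities by $D$, and add $Dg_i/\beta_{\mu_i}$ copies of $\mu_i$. By Lemma 5, the resulting package of size $Db$ holds after at most $1+kD\eta^{-d}$ rounds.

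In this package, a fine cut $\nu$ has weight at most $D\eta^{-d}m_\nu$. Part 1 uses only its top cut, so the total weight of lower cuts is at most $Dk\beta_2$. By (6) and (7), every remaining violator satisfies

$$bv\le\eta^{-d}\sum_{\nu\text{ fine}}m_\nu(\sigma_\nu-v)+k\beta_2v. \tag{10}$$

If $\eta\beta_2<1$, then parts $2,\dots,k$ have no fine cuts. The package then states that $v\le0$, and we are done. We therefore assume $\eta\beta_2\ge1$.

*Step 2: a small function with integer data that controls $v$.* For a fine cut $\nu$, delete its predecessors from its chain. This does not change $m_{\nu'}$ for the cuts $\nu'$ after $\nu$. By Corollary 1, the system of the modified chains has a $\delta$-good integer $b_\nu\in[\eta m_\nu,\delta m_\nu]$. Let $s_\nu$ be the slack of the corresponding greedy package of size $b_\nu$. By (P2), $s_\nu\ge0$.

Since $b_\nu\ge\beta_\nu$, the weight of $\nu$ lies between $b_\nu/2$ and $\delta m_\nu$. Every other lower cut $\nu'$ has weight at most $\delta m_{\nu'}$. In the part of $\nu$, all the weight is on lower cuts. Thus (6) and (7) give, at violators,

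$$\tfrac12\eta\,m_\nu(\sigma_\nu-v)\le s_\nu\le\delta\tau_\pi.$$

Also choose a $\delta$-good integer $b_0\in[\eta\beta_2,\delta\beta_2]$ for the system of $\pi$, and let $s_0$ be the slack of the greedy package of size $b_0$. Neither part 1 nor part 2 uses its top cut. Hence $s_0\ge0$, and at violators

$$\eta\beta_2v\le2b_0v-b_0v\le s_0\le\delta\tau_\pi.$$

Let $\psi=s_0+\sum_{\nu\text{ fine}}s_\nu$. This is an affine function with integer data, and $\psi\ge0$. At violators, $\psi\le\tau_\pi/(8H)$. By (10), the violators that remain after Step 1 satisfy $bv\le M\psi$. The last inequality is trivial at points that are not violators.

*Step 3: reducing the multiplier.* Let $s$ be the slack of the greedy package of size $8Hb$ for $\pi$. By (P1), after Step 1 we have

$$s>-8H\qquad\text{and}\qquad s+8HM\psi\ge0.$$

Suppose $s+(j+1)\psi\ge0$ holds for an integer $j\ge8H$. Where $\psi<1$, we have $s+j\psi\ge-\psi>-1$. Where $\psi\ge1$, we have $s+j\psi>0$. Hence $s+j\psi\ge0$ is a cut. After at most $8HM$ rounds, we obtain $s+8H\psi\ge0$. By (7) and (8), every remaining violator satisfies

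$$8Hb\,v=e-s\le\tau_\pi+8H\psi\le2\tau_\pi.$$

The bound on the number of rounds does not depend on $\pi$, so this inequality holds for all $\pi$ at the same time. Taking expectations and using Lemma 4 gives $v\le1/(4b)$. □

*Proof of Theorem 3.* Say that we are at position $j$ if $v<1/(2^j\beta_1)$ holds. We start at position 0. By Lemma 6, we can move from $j$ to $j+1$ in $C_0$ rounds.

Put $\delta_h=2^{-2^h}/(32H)$. Let $Z_h$ be the set of $j\ge0$ for which, with probability greater than $1/2$, the interval $[2^{j-3}\beta_1,2^j\beta_1]$ contains no $\delta_h$-good integer for the system of $\pi$. Lemma 1 and linearity of expectation give

$$|Z_h|\le2z(kd,\delta_h)\le\omega2^h,$$

where $\omega$ depends only on $k$ and $d$.

Suppose we are at position $j$, and let $j'\in[0,j]\setminus Z_h$ be an integer. After one round, all packages of size at most $2^j\beta_1$ hold. Let $x$ be a remaining violator. With probability at least $1/2$, the system of $\pi$ has a $\delta_h$-good integer $b\in[2^{j'-3}\beta_1,2^{j'}\beta_1]$. By Lemma 4, some such $\pi$ has $\tau_\pi(x)\le2H$. Its greedy package of size $b$ gives

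$$v(x)\le\frac{2H\delta_h}{b}<\frac1{2^{j'+2^h}\beta_1}.$$

We have therefore moved to position $j'+2^h$.

Let $b^*=\beta_1\cdots\beta_k\le n^{kd}$. By Lemma 2, we reach $v<1/b^*$ in $O(\log\log n)$ rounds, with a constant that depends only on $k$ and $d$. After one more round, the package of size $b^*$ consisting only of top cuts holds. It states that $v\le0$. This completes the inductive step, and there are at most $kd$ such steps. □

### 4.4 Further Discussion

Combining the upper and lower bounds answers the question of Section 1, both for single inequalities and for whole relaxations.

**Corollary 2.** *Fix $k\ge2$ and $d\ge1$. Each of the following quantities is $\Theta(\log\log n)$:*

1. *the largest rank of a vitality inequality on at most $n$ variables with $k$ parts, each of rank at most $d$;*
2. *the largest rank of $Q(\mathcal C_1\otimes\dots\otimes\mathcal C_k)$ on at most $n$ variables when every $Q(\mathcal C_i)$ has rank at most $d$.*

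*Proof.* The first upper bound follows from Proposition 1 and Theorem 3.

For the second, describe the integer hull $P_i$ of $Q_i$ by nonnegativity and finitely many inequalities $a^\top x\ge1$. Let $\phi_i(x)$ be the least of their left sides. By Theorem 3, every point $x$ that survives $C(k,d)\log\log n$ rounds has $\sum_i\phi_i(x)\ge1$. If $\phi_i(x)>0$, the restriction of $x/\phi_i(x)$ to $E_i$ lies in $P_i$. Extended by zeros, it lies in the integer hull of $Q$. The point $x$ dominates the convex combination of these points with weights proportional to $\phi_i(x)$, so $x$ also lies in that hull.

For the lower bounds, use Example 1 with $\gamma_1=p$ and $\gamma_2=\dots=\gamma_k=q$, where $p<q$ are consecutive Fibonacci numbers of order $n/k$. Repeated values do not change $\rho$, so Theorems 1 and 2 and Example 2 give rank $\Omega(\log\log n)$. The vertex cover polytope of an odd cycle is described by the bounds, the edge inequalities, and the odd cycle inequality [15, Chapter 68]. By the truncation argument in Proposition 1, each $Q_i$ therefore has rank one. □

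The assumption that $k$ is fixed is necessary. In Example 3 we have $\log\log n\le k+O(1)$, so the constant in Theorem 3 must satisfy $C(k,1)=\Omega(2^k/(k\log k))$.

## 5 Conclusion

We determined the order of the worst-case Chvátal rank of a vitality inequality with a fixed number of parts of bounded rank. It is $\log\log n$, and the same is true for the set-covering relaxations of the corresponding products of clutters. For joins of odd holes, the rank is governed by the arithmetic of the numbers $\gamma_i$, so instances of similar size and structure can have different ranks.

Two questions remain open. The constant $C(k,d)$ given by our proof is very large, and we do not know whether its dependence on $d$ can be made linear. It would also be useful to know whether the intermediate inequalities of Lemma 3, whose right-hand sides can be much smaller than $L$, are effective substitutes for (1) in branch-and-cut.
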